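# The Sharp Eigengap Threshold for Spectral Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary node labels can be estimated from noisy edge parities by taking the signs of the principal eigenvector of the signed adjacency matrix. On a $d$-regular graph with $n$ nodes, eigengap $\Delta$ and flip probability $p$, the guarantee of Zheng and Honorio requires $(1-2p)^2\gtrsim d\log n/\Delta^2$. We determine the exact worst-case requirement. For $\log n\ll d\le n^{1-c}$ and $p\ge c$, it is
$$\frac{(1-2p)^2}{4p(1-p)}>\frac1d+\frac{4\log(n/d)}{\Delta^2}.$$
Above this boundary we compute, for every regular graph, the limiting angle to the ground truth and the limiting proportion of correct labels. If the left side lies between $1/d$ and the boundary, we construct graphs on which the eigenvector is asymptotically orthogonal to the ground truth. We also prove a nonasymptotic bound for all connected graphs. It removes the maximum degree from the exponent of the earlier bound whenever the maximum and average degrees are comparable.

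## 1 Introduction

Many prediction tasks ask for a large number of labels at once, given noisy evidence about pairs of them. A basic model is that of Globerson et al. [12]: nodes carry binary labels, and each edge reports, with some chance of error, whether its endpoints agree. The eigenvector method, familiar from synchronization [18], is one of the cheapest estimators for this model. We ask how well connected the graph must be for it to work.

Zheng and Honorio [21] analyze the method on general graphs with the Davis–Kahan theorem, so their eigengap has to exceed the norm of the noise. Smaller gaps are known to suffice for low-rank signals [17], but here the signal is an adjacency matrix, which may have about $n/d$ eigenvalues near the top.

On the complete graph, the limiting angle is given by the spiked Wigner transition [5]. Related results cover band and inhomogeneous matrices [2, 11]. Closest to our work, Bandeira, Cipolloni, Schröder and van Handel [3] obtain the same limit for label recovery on regular graphs with sufficiently strong expansion. Chakraborty and Luh [6] locate the localization transition for one particular family, randomly thinned powers of a cycle.

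We make three contributions.

1. For every connected graph, we replace $d_{\max}$ in the exponent of [21] by a quantity that is at most $\min\{d_{\max},(d_{\max}/d_{\rm avg})^2\}$ (Theorem 1).
2. For regular graphs, we find the smallest eigengap that guarantees success, including its constant. The result extends from constant noise to any fixed distance from the spiked Wigner threshold (Theorem 2).
3. Above that eigengap, we find the exact limiting proportion of correct labels (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

The graph $G$ is simple and connected, with $n\ge2$ nodes, adjacency matrix $E$ and degrees $d_i$. We write $i\sim j$ for adjacency, and $I_i$ for the coordinate projection onto the neighbors of $i$. Eigenvalues are listed in decreasing order, and $v_1(M)$ is any unit eigenvector for $\lambda_1(M)$. Put
$$\lambda=\lambda_1(E),\qquad \Delta=\lambda_1(E)-\lambda_2(E),\qquad u=v_1(E)>0,\qquad \kappa=\lambda^{-2}\max_i\sum_{j\sim i}d_j .$$
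Since $\lambda^2$ is at most the largest row sum of $E^2$, and $\lambda\ge\max\{\sqrt{d_{\max}},d_{\rm avg}\}$,
$$1\le\kappa\le\min\{d_{\max},(d_{\max}/d_{\rm avg})^2\}.$$

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $\mathrm{col}(M)$ for the largest column norm, and $M^\circ$ for the off-diagonal part. The angle between two vectors is $\theta(\cdot,\cdot)$. Their proportion of sign agreements, maximized over a global sign, is $\rho(\cdot,\cdot)$. The standard normal distribution function is $\Phi$.

The matrix $D=\mathrm{Diag}(\sigma)$ always holds fresh independent uniform signs. "Whp" means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability.

### 2.2 The Inference Problem

Fix $y^*\in\{\pm1\}^n$ and $p\in[0,\frac12)$. Independently for each edge, $A_{ij}=A_{ji}$ equals $y_i^*y_j^*$ with probability $1-p$ and $-y_i^*y_j^*$ otherwise. All other entries are zero. The estimator is the sign vector of $v_1(A)$. Write
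$$\mu=1-2p,\qquad s=\sqrt{4p(1-p)}/\mu .$$
Conjugating by $\mathrm{Diag}(y^*)$, we assume $y^*=\mathbf 1$ in all proofs.

For $d$-regular graphs, define
$$\beta=\frac{s^2}{d},\qquad \ell=\log\frac nd,\qquad \Delta_*=2s\sqrt{\frac{\ell}{1-\beta}} .$$
Our asymptotic results concern sequences with $n\to\infty$ that satisfy, for a fixed $c>0$,
$$d/\log n\to\infty,\qquad d\le n^{1-c},\qquad p\ge c,\qquad \beta\le1-c. \tag{R}$$
Under (R) we have $\ell\asymp\log n$ and $s=o(\Delta_*)$. Moreover, $\psi:=\Delta_*/d\asymp\sqrt{\beta\ell/d}=o(\sqrt\beta)$.

## 3 Main Results

We state the theorems first and the supporting lemmas afterwards. Full proofs are in Appendix B.

### 3.1 Guarantees on the Angle

**Theorem 1.** There is an absolute constant $C_0$ with the following property. If $0<\gamma<1$ and $\gamma^2\mu^2\lambda\Delta\ge C_0d_{\max}$, then
$$\mathbb P\Big(\sin\theta\big(v_1(A),\mathrm{Diag}(y^*)u\big)\le\gamma\Big)\ge1-3n\exp\Big(-\frac{\gamma^2(1-2p)^2\Delta^2}{C_0\,\kappa}\Big).$$
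On this event, $|\cos\theta(v_1(A),y^*)|$ is within $\sqrt2\gamma$ of $\delta=\cos\theta(u,\mathbf 1)$.

*Proof sketch.* Only the noise inside the top eigenspaces of $E$ competes with $\Delta$ at first order (Lemma 1). Those eigenspaces are automatically spread out (Lemma 2), so this part of the noise is small.

**Remark 1.** For the same event, the argument of [21, Theorem 1] gives the exponent $\gamma^2\mu^2\Delta^2/d_{\max}$, up to constants. We gain the factor $d_{\max}/\kappa$, which equals $d$ on regular graphs. Because $\Delta\le2\lambda$, our side condition holds for large $n$ whenever that earlier bound is nontrivial. At $p=0$ the cosine equals $\delta$, so any guarantee of this kind, including that of [21], must be restricted to cosines of at most $\delta$.

The next theorem is our main result.

**Theorem 2.** Assume (R) and fix $0<\varepsilon<1$.

(a) For every sequence of $d$-regular graphs with $\Delta\ge(1+\varepsilon)\Delta_*$,
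$$\cos^2\theta(v_1(A),y^*)=1-\beta+o_P(1).$$

(b) There are regular graphs with $(1+o(1))n$ nodes, degree $(1+o(1))d$ and eigengap $\Delta\ge(1-\varepsilon)\Delta_*$ for which
$$\cos^2\theta(v_1(A),y^*)=o_P(1).$$

*Proof sketch.* For bounded $s$, we track the constants in Theorem 1. For large $s$, we reduce to a noise that is invariant under conjugation by signs. Conditionally, its resolvent is then a quadratic chaos in those signs, and we bound this chaos with the sharp constant. The graphs in (b) are cliques joined along an expander.

Solving for the noise level gives the condition in the abstract.

**Corollary 1.** Assume the first three conditions in (R). The conclusion of Theorem 2(a) holds whenever $s^{-2}\ge(1+\varepsilon)\big(1/d+4\ell/\Delta^2\big)$.

*Proof.* The hypothesis gives $\beta\le1/(1+\varepsilon)$. It also gives $\Delta^2\ge(1+\varepsilon)\Delta_*^2$, since $\Delta_*^2=4\ell/(s^{-2}-d^{-1})$. ∎

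**Remark 2.** For fixed $p$, the bound of [21] needs $\Delta\gtrsim\sqrt{d\log n}$, whereas $\Delta_*\asymp\sqrt{\log n}$. For constant $\beta$ that bound is vacuous, and the relevant comparison is [3].

The method of [3, Theorems 2.4, 2.7 and 2.9] needs a low-rank approximation of the signal. It also needs a universality error of order $d^{-1/6}\log^{2/3}n$ to be small compared with $\Delta/d$. This means $\Delta\gg d^{5/6}\log^{2/3}n$, and hence $d\gg\log^4n$. In this regime Theorem 2 needs only $d\gg\log n$ and a gap of order $\sqrt{d\log n}$, with no assumption on the remaining eigenvalues.

### 3.2 Guarantees on the Proportion of Correct Labels

**Theorem 3.** (a) On the event of Theorem 1, $\rho(v_1(A),y^*)\ge1-\gamma^2/(n\min_iu_i^2)$.

(b) Under the hypotheses of Theorem 2(a),
$$\rho(v_1(A),y^*)=\Phi\big(\sqrt{1/\beta-1}\big)+o_P(1).$$

*Proof sketch.* Each wrong node $i$ contributes at least $u_i^2$ to the squared sine. For (b), the entries of the eigenvector have an asymptotically Gaussian empirical distribution.

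### 3.3 Supporting Lemmas

The first lemma separates nearby eigenvalues from distant ones. This device also appears in [6, 17].

**Lemma 1.** Let $M,Z$ be symmetric, $u_0=v_1(M)$ and $g=\lambda_1(M)-\lambda_2(M)$. Let $h>0$ satisfy $h\ge4\|Z\|$, and let $P$ be the spectral projection of $M$ onto $(\lambda_1(M)-h,\infty)$. Put $v=v_1(M+Z)$, $\hat\lambda=\lambda_1(M+Z)$ and $\zeta=2\|Z\|^2/h$.

(a) We have $\|v-Pv\|\le2\|Z\|/h$, $\ \|(\hat\lambda-M)Pv\|\le\|PZP\|+\zeta$, and $|\hat\lambda-\lambda_1(M)|\le2(\|PZP\|+\zeta)$.

(b) If the last denominator is positive, then
$$\sin\theta(v,u_0)\le\frac{2\|Z\|}h+\frac{\|PZu_0\|+\zeta}{g-\|PZP\|-\|PZu_0\|}.$$

**Lemma 2.** Let $P$ be an orthogonal projection. For an edge $e=ij$, put $V_e=P(e_ie_j^\top+e_je_i^\top)P$.

(a) We have $\|V_e\|\le2\max_jP_{jj}$ and $\|\sum_eV_e^2\|\le2\max_i\sum_{j\sim i}P_{jj}$.

(b) Suppose the range of $P$ is spanned by eigenvectors of $E$ whose eigenvalues have modulus at least $a\lambda>0$. Then $P_{jj}\le d_j/(a\lambda)^2$. If $G$ is also $d$-regular, then every $f\in[0,\infty)^n$ satisfies
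$$\|P\,\mathrm{Diag}(f)P\|\le a^{-2}\max_i\frac1d\sum_{k\sim i}f_k .$$

For the rest of this section, $G$ is $d$-regular and (R) holds. Let $S=(E^2)^{1/2}/d$, and let $\Pi_a$ be the spectral projection of $S$ onto $(a,1]$. The next lemma supplies the constant in $\Delta_*$. Its proof uses the matrix exchangeable-pair method of [16]. Conjugation by signs is also a known source of asymptotic freeness [1].

**Lemma 3.** Fix $a,\eta\in(0,1)$. Let $K$ be a deterministic symmetric matrix with zero diagonal and $\|K\|\le1$. With probability tending to one, uniformly in $K$:

(a) $\|\Pi_aDKD\Pi_a\|\le2a^{-2}(\mathrm{col}(K)+\eta)\sqrt{\ell/d}$;

(b) $\|\Pi_aDKDS^{1/2}\|^2\le\eta\sqrt{\ell/d}$.

**The high-noise decomposition.** Lemmas 4–6 assume $s\to\infty$, so that $1/\mu\sim s$. Take independent uniform signs $\xi_e$ and Bernoulli$(\mu)$ variables $b_e$. We may realize the observations as $A_e=\xi_e+(1-\xi_e)b_e$. If $\Xi$ is the adjacency matrix signed by $\xi$, then
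$$A/\mu=H+Z,\qquad H=E+X,\qquad X=s_0\Xi,\qquad Z_e=(1-\xi_e)(b_e-\mu)/\mu, \tag{1}$$
where $s_0=(1-\mu)/\mu$. Given $\Xi$, the variables $Z_e$ are independent and centered.

Since $s_0\le s$ and $s_0/s\to1$, replacing $s$ by $s_0$ preserves $\beta\le1-c$ and changes $\beta,\Delta_*$ by factors $1+o(1)$. Whenever we use (1), we make this replacement and drop the subscript. Define
$$z(x)=x+\frac{s^2d}x,\qquad \beta_x=\frac{s^2d}{x^2},\qquad R(x)=x\,(z(x)-X)^{-1},\qquad F(x)=R(x)-I .$$
Note that $z(x)-2s\sqrt d=(x-s\sqrt d)^2/x$. Hence there is $c_0=c_0(c)\in(0,1)$ such that, for $|x-d|\le c_0d$,
$$z'(x)=1-\beta_x\in[c_0,1],\qquad z(x)\ge(2+c_0)s\sqrt d+c_0d .$$

The event $\mathcal G=\{\|\Xi\|\le(2+c_0)\sqrt d\}$ has probability $1-e^{-\Omega(d)}$ by Fact 2 of Appendix A. On $\mathcal G$,
$$\|R\|=O(1),\qquad F=R\,(X/x-\beta_x),\qquad \|F\|=O(\sqrt\beta), \tag{2}$$
with constants depending only on $c$.

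The matrices $\Xi$ and $D\Xi D$ have the same law. We may therefore condition on $\Xi$ and replace $F$ by $DFD$. We call this *resigning*.

**Lemma 4.** Let $x$ be deterministic with $|x-d|\le c_0d$.

(a) $\max_i\mathbb E[F_{ii}^2\mathbb 1_{\mathcal G}]=O(s^2/d^2)$.

(b) Whp, $\max_{i,j}|F_{ij}|=O(\psi)$ and $\max_i\frac1d\sum_{k\sim i}(F_{kk})_+=O(s/d)$.

(c) $\|EFu\|=O_P(s)$.

(d) If $x/d\to1$, then $\max_i\big|\|Fe_i\|^2-\frac\beta{1-\beta}\big|=o_P(\beta)$ and $\|Ru\|^2=\frac1{1-\beta}+o_P(1)$.

In particular, $w=R(d)u$ is an approximate eigenvector of $H$:
$$\|(z(d)-H)w\|=\|EF(d)u\|=O_P(s),\qquad \langle u,w\rangle=1+\frac{u^\top EF(d)u}{d}=1+o_P(1). \tag{3}$$

**Lemma 5.** Fix $\varepsilon>0$, and let $E'$ be $E$ or $E-d\,uu^\top$. Suppose $x$ is deterministic, $x/d\to1$, and $x-\lambda_1(E')\ge(1+\varepsilon)\Delta_*$. Then $\lambda_1(E'+X)<z(x)$ whp.

**Lemma 6.** Let $h=c_0d/2$, and let $P$ be the spectral projection of $H$ onto $(\lambda_1(H)-h,\infty)$. The matrix $Z$ in (1) satisfies $\|Z\|^2=o_P(d\Delta_*)$ and $\|PZP\|=o_P(\Delta_*)$.

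The last lemma is needed only for Theorem 2(b).

**Lemma 7.** Let $K$ be a symmetric $k\times k$ matrix with zero diagonal, $\|K\|\le1$ and $\|K\|_F^2=\Omega(k)$. Suppose $\ell\to\infty$ and $\ell=o(k)$. For fixed $a>0$,
$$\mathbb P\big(\sigma^\top K\sigma\ge2a\|K\|_F\sqrt\ell\big)=e^{-(a^2+o(1))\ell}.$$

## 4 Guarantees for Particular Classes of Graphs

A $d$-regular graph has expansion $\phi$ if at least $\phi d|U|$ edges leave every set $U$ of at most $n/2$ nodes.

**Corollary 2.** Let $G$ be $d$-regular with expansion $\phi$. For fixed $p$ and $\gamma$, the condition $\phi^2d\ge C(p,\gamma)\sqrt{\log n}$ implies $\sin\theta(v_1(A),y^*)\le\gamma$ whp. Under (R), the condition $\phi^4d\ge C(c)\log n$ implies the conclusions of Theorems 2(a) and 3(b).

*Proof.* Cheeger's inequality gives $\Delta\ge\phi^2d/2$. The first claim follows from Theorem 1 with $\kappa=1$. The second follows from $\Delta_*\le2\sqrt{d\log n/c}$. ∎

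The Hamming graph joins two words in $\{1,\dots,q\}^m$ when they differ in exactly one position.

**Corollary 3.** Fix $p\in(0,\frac12)$ and $\varepsilon>0$. If $q\to\infty$ and $2\le m\le q^2/((4+\varepsilon)s^2\log q)$, then $|\cos\theta(v_1(A),y^*)|\to1$ in probability on the Hamming graph.

*Proof.* Here $n=q^m$, $d=m(q-1)$ and $\Delta=q$. Thus (R) holds, $\beta\to0$ and $\ell\le m\log q$. Apply Theorem 2(a). ∎

For these graphs the bound of [21] requires $m=O(\sqrt{q/\log q})$.

## 5 Concluding Remarks

Theorem 2 is sharp among guarantees that depend on $n,d,p$ and $\Delta$. Individual graphs may tolerate smaller gaps, as powers of a cycle do in the model of [6]. Part (b) concerns the angle of this particular estimator, and does not rule out recovery by other means. Finding the sharp constant for irregular graphs remains open.

## References

[1] G. Anderson, B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.*, 2014.

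[2] B. Au. BBP phenomena for deformed random band matrices. arXiv:2304.13047.

[3] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.

[4] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[5] F. Benaych-Georges, R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[6] S. Chakraborty, K. Luh. An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704.

[7] V. de la Peña, S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 1995.

[8] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.

[9] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 2007.

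[10] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.

[11] R. Geng, Z. He, D.-Z. Liu, G. Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.

[12] A. Globerson, T. Roughgarden, D. Sontag, C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.

[13] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[14] A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.*, 1996.

[15] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[16] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.

[17] S. O'Rourke, V. Vu, K. Wang. Random perturbation of low rank matrices: improving classical bounds. *Linear Algebra Appl.*, 2018.

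[18] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

[19] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] V. Zheng, J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527.

## Appendix A. Technical Tools

A centered variable $Y$ has *proxy* $\nu^2$ if $\mathbb Ee^{tY}\le e^{\nu^2t^2/2}$ for all real $t$.

**Fact 1** ([20]). Let $V_e$ be fixed symmetric operators in dimension $r$, and put $w_0=\|\sum V_e^2\|$. Let $Z_e$ be independent centered variables. If they have proxy $\nu^2$, then
$$\mathbb P\Big(\Big\|\sum Z_eV_e\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\nu^2w_0}\Big).$$
If instead they have variance at most $\nu^2$ and $\|Z_eV_e\|\le b$, the same bound holds with denominator $2\nu^2w_0+2bt/3$.

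**Fact 2** ([4, Corollary 3.12 and Remark 3.13]). Let $Z$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $b$. Suppose the variances in each row sum to at most $\nu^2$. Then $\mathbb P(\|Z\|>5\nu+Cb\sqrt t)\le ne^{-t}$. For symmetrically distributed entries, $5$ may be replaced by $2+\eta$ for any $\eta>0$, with $C=C(\eta)$.

**Fact 3** ([15, 19]). A convex $1$-Lipschitz function $f$ satisfies $\mathbb P(|f(\sigma)-\mathbb Ef(\sigma)|>t)\le Ce^{-t^2/C}$.

For fixed matrices $B_1,B_2$, the function $\sigma\mapsto\|B_1DB_2\|_F$ is convex. Its Lipschitz constant is at most $\mathrm{col}(B_1)\|B_2\|$, and its second moment is at most $\mathrm{col}(B_1)^2\|B_2\|_F^2$. Therefore
$$\mathbb P\Big(\|B_1DB_2\|_F>\mathrm{col}(B_1)\big(\|B_2\|_F+t\|B_2\|\big)\Big)\le Ce^{-t^2/C}. \tag{4}$$

**Fact 4** ([7]). Let $b_{ij}$ be elements of a normed space, and let $\sigma'$ be an independent copy of $\sigma$. Then
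$$\mathbb P\Big(\Big\|\sum_{i\ne j}\sigma_i\sigma_jb_{ij}\Big\|>t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}\sigma_i\sigma_j'b_{ij}\Big\|>t\Big).$$

**Fact 5** ([13]). For $0<\mu<\frac12$, a centered Bernoulli$(\mu)$ variable has proxy $(1-2\mu)/\big(2\log\frac{1-\mu}\mu\big)$. This tends to zero with $\mu$.

**Fact 6** (Gärtner–Ellis, [8]). Suppose $\ell\to\infty$ and $\ell^{-1}\log\mathbb Ee^{t\sqrt\ell\,Y}\to t^2/2$ for every real $t$. Then $\mathbb P(Y\ge a\sqrt{2\ell})=e^{-(a^2+o(1))\ell}$ for fixed $a>0$.

**Fact 7** ([10]). For even $r_0\ge4$ and all large $N$, there is a simple $r_0$-regular graph on $N$ nodes whose eigenvalues other than the first have modulus at most $3\sqrt{r_0}$.

We also use the elementary inequality
$$(xy^\top+yx^\top)^2\preceq2\|y\|^2xx^\top+2\|x\|^2yy^\top. \tag{5}$$
The difference of the two sides is $(xy^\top-yx^\top)(xy^\top-yx^\top)^\top$.

## Appendix B. Complete Proofs

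### B.1 Proof of Theorem 1

Use Lemma 1 with $M=E$, $Z=A/\mu-E$ and $h=\lambda/2$. Put $t=\gamma^2\mu^2\Delta^2/(C_0\kappa)$.

The entries of $Z$ have proxy $\mu^{-2}$ by Hoeffding's lemma, and Lemma 2 gives $\|\sum V_e^2\|\le8\kappa$. For $C_0\ge1024$, Fact 1 gives $\|PZu\|\le\|PZP\|\le\gamma\Delta/8$, except with probability $2ne^{-t}$.

By Fact 2, $\|Z\|^2\le C(d_{\max}+t)/\mu^2$, except with probability $ne^{-t}$. The side condition, together with $\kappa\ge1$ and $\Delta\le2\lambda$, gives $d_{\max}+t\le3\gamma^2\mu^2\lambda\Delta/C_0$. For large $C_0$ it follows that
$$\|Z\|^2\le\gamma^2\lambda\Delta/128\le\gamma^2\lambda^2/64 .$$
Thus $h\ge4\|Z\|$ and $\zeta\le\gamma\Delta/32$. Lemma 1(b) bounds the sine by $\gamma/2+5\gamma/24<\gamma$.

For a suitable sign, $\|v_1(A)\mp u\|\le\sqrt2\gamma$. This proves the last assertion. ∎

### B.2 Proof of Theorem 2(a)

By passing to subsequences, we may assume that $s$ is bounded or that $s\to\infty$.

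**Step 1: Bounded $s$.** Here $\mu\asymp1$, $\beta\to0$ and $\Delta_*\sim2s\sqrt\ell\to\infty$. Use Lemma 1 with $M=E$, $Z=A/\mu-E$ and $h=\eta d$, where $\eta=\varepsilon/6$. Fact 2 gives $\|Z\|=O(\sqrt d)$ whp.

By Lemma 2, $P_{jj}\le(1-\eta)^{-2}/d$. Hence $P$ has rank $O(n/d)$, and
$$\Big\|\sum V_e^2\Big\|\le2(1-\eta)^{-2},\qquad \|Z_eV_e\|=O(1/d).$$
Each $Z_e$ has variance $s^2$, and $(1+3\eta)(1-\eta)>1$. The second part of Fact 1 therefore gives $\|PZP\|\le(1+3\eta)\Delta_*$ whp.

Also, $\mathbb E\|PZu\|^2=\frac{s^2}n\sum_{e=ij}\|P(e_i+e_j)\|^2=O(1)$. Thus, for every regular graph,
$$\|PZu\|+\zeta=O_P(1). \tag{6}$$
The denominator in Lemma 1(b) is at least $\varepsilon\Delta_*/2-O_P(1)$, so the sine is $o_P(1)$.

**Step 2: $s\to\infty$.** Use the decomposition (1). Apply Lemma 5 to $E'=E-d\,uu^\top$ and $x=d-\varepsilon\Delta_*/2$, with $\varepsilon/2$ in place of $\varepsilon$. By interlacing, whp
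$$\lambda_2(H)\le\lambda_1(E'+X)\le z(d)-c_0\varepsilon\Delta_*/2 .$$
By (3), the component of $w$ orthogonal to $v_1(H)$ has norm $O_P(s/\Delta_*)=o_P(1)$, and $\lambda_1(H)=z(d)+O_P(s)$. In particular, $H$ has eigengap $\Omega(\Delta_*)$ whp.

Lemmas 1(b) and 6 now give $\sin\theta(v_1(A),v_1(H))=o_P(1)$. For a suitable sign,
$$\big\|v_1(A)\mp w/\|w\|\big\|=o_P(1). \tag{7}$$
Finally, $\langle u,w\rangle^2/\|w\|^2=1-\beta+o_P(1)$ by (3) and Lemma 4(d). ∎

### B.3 Proof of Theorem 2(b)

**Step 1: The graph.** Choose $\eta>0$ sufficiently small in terms of $\varepsilon$ and $c$, and fix an even $r_0\ge9/\eta^2$. Put
$$m=\lfloor(1-\varepsilon/2)\Delta_*/r_0\rfloor,\qquad r=mr_0,\qquad k=m\lfloor d/m\rfloor,\qquad N=\lfloor n/k\rfloor .$$
Let $\Gamma$ be the adjacency matrix from Fact 7. Writing $J$ for all-ones matrices and $\mathrm{Id}$ for identity matrices, define
$$E=\mathrm{Id}_N\otimes(J_k-\mathrm{Id}_k)+\Gamma\otimes(\mathrm{Id}_{k/m}\otimes J_m).$$
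This is a simple graph on $Nk\sim n$ nodes. It is regular of degree $k-1+r\sim d$, and its nodes are partitioned into $N$ cliques of size $k$.

On vectors that are constant on each clique, the eigenvalues of $E$ are $k-1+m\lambda_j(\Gamma)$. On the orthogonal complement they are at most $r-1$. The eigengap is therefore at least $\min\{(1-\eta)r,k\}\ge(1-\varepsilon)\Delta_*$ for large $n$.

From now on $n,d$ refer to this graph, and (R) holds with $c/2$. We have
$$d=k-1+r,\qquad r=(1-\varepsilon/2+o(1))\Delta_*,\qquad N=e^{(1+o(1))\ell}.$$
For each of the $N$ cliques $U$, put $\chi_U=\mathbf 1_U/\sqrt k$. Since $\mathrm{Id}_{k/m}\otimes J_m$ is positive semidefinite with norm $m$,
$$E\succeq k\chi_U\chi_U^\top-(1+\eta r)I. \tag{8}$$
Write $v=v_1(A)$ and $\hat\lambda=\lambda_1(A/\mu)$. Pass to subsequences as before.

**Step 2: Bounded $s$.** Let $Z=A/\mu-E$. The variables $\chi_U^\top Z\chi_U$ are independent. Each has variance $(2+o(1))s^2$ and is a sum of independent centered terms of size $O(1/k)$. Since $\sqrt\ell/k\to0$, Fact 6 applies to $\chi_U^\top Z\chi_U/(\sqrt2s)$.

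Each variable thus exceeds $2(1-\eta)s\sqrt\ell$ with probability $e^{-((1-\eta)^2+o(1))\ell}$, and whp at least one does. Hence
$$\hat\lambda\ge k-1+2(1-\eta)s\sqrt\ell\ge d+\varepsilon\Delta_*/4 .$$
By Lemma 1(a) and (6),
$$(\hat\lambda-d)|\langle u,v\rangle|=|\langle Zu,v\rangle|\le\|PZu\|+\zeta=O_P(1).$$
Therefore $\langle u,v\rangle=o_P(1)$.

**Step 3: An exceptional clique when $s\to\infty$.** Use (1), and evaluate $R,F$ at $x=d+\varepsilon\Delta_*/8$.

Split $\Xi=\Xi_{\rm in}+\Xi_{\rm out}$ into edges inside and between cliques. We have $\|\Xi_{\rm in}\|\le\|\Xi\|$, and Fact 2 gives $\|\Xi_{\rm out}\|=O(\sqrt r+\sqrt{\log n})=o(\sqrt d)$ whp. By the resolvent identity, $R$ is within $o(\sqrt\beta)$ in norm of the block-diagonal matrix $x(z(x)-s\Xi_{\rm in})^{-1}$. By Lemma 4(b,d) and (2), the diagonal blocks $F_U^\circ$ of $F^\circ$ therefore satisfy, whp and uniformly in $U$,
$$\|F_U^\circ\|_F^2=(1+o(1))\frac{k\beta}{1-\beta},\qquad \|F_U^\circ\|=O(\sqrt\beta).$$
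By Lemma 4(a) and Markov's inequality, whp at least half of the cliques also satisfy $|\sum_{i\in U}F_{ii}|\le s\ell^{1/4}=o(\Delta_*)$.

Now resign. The diagonal of $F$ is unchanged, and the forms $\sigma_U^\top F_U^\circ\sigma_U$ are conditionally independent. Apply Lemma 7 to $F_U^\circ/(C\sqrt\beta)$ with $a=1-\eta$, noting that $2\|F_U^\circ\|_F\sqrt\ell\sim\Delta_*$. It follows that whp some clique satisfies
$$kf\ge(1-\eta-o(1))\Delta_*,\qquad\text{where } f=\chi_U^\top F\chi_U .$$
For the test vector $y=R\chi_U$, (8) gives
$$\begin{aligned}
y^\top(H-z(x))y&\ge k(1+f)^2-(1+\eta r)\|R\|^2-x(1+f)\\
&=(1+f)\big(kf-(x-k)\big)-(1+\eta r)\|R\|^2 .
\end{aligned}$$
Since $x-k=(1-3\varepsilon/8+o(1))\Delta_*$, this is at least $(3\varepsilon/8-C(c)\eta-o(1))\Delta_*>0$. Lemma 5 with $E'=E$ supplies an upper bound. Thus whp
$$z(d+\varepsilon\Delta_*/8)\le\lambda_1(H)\le z(d+2\Delta_*).$$

**Step 4: Orthogonality when $s\to\infty$.** By Lemmas 1(a) and 6, whp $\hat\lambda=z(\hat x)$ for some $\hat x\in[d+\varepsilon\Delta_*/9,\,d+3\Delta_*]$. The same lemmas show that $v'=Pv$ satisfies
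$$\|v-v'\|=o_P(1),\qquad \|(z(\hat x)-X-E)v'\|=o_P(\Delta_*).$$
Multiply the vector in the second bound by $u^\top R(\hat x)$ and use $Eu=du$. This yields
$$(\hat x-d)\langle u,v'\rangle=\langle EF(\hat x)u,v'\rangle+o_P(\Delta_*).$$

On $\mathcal G$, differentiating $R(x)=(1+\beta_x-X/x)^{-1}$ gives $\|R'(x)\|=O(1/d)$. So $x\mapsto\|EF(x)u\|$ is $O(1)$-Lipschitz. Apply Lemma 4(c) on a finite net of $[d,d+3\Delta_*]$ with spacing $t\Delta_*$, and then let $t\downarrow0$. The supremum of $\|EF(x)u\|$ on this interval is therefore $o_P(\Delta_*)$. Since $\hat x-d\ge\varepsilon\Delta_*/9$, we obtain $\langle u,v\rangle=o_P(1)$. ∎

### B.4 Proof of Theorem 3

(a) Orient $v=v_1(A)$ so that $t=\langle u,v\rangle\ge0$. Then $\|u-tv\|=\sin\theta(u,v)$. If $v_i\le0$, then $(u-tv)_i\ge u_i$. Hence at most $\gamma^2/\min_iu_i^2$ nodes have $v_i\le0$.

(b) We may assume that $\beta$ converges. If the limit is zero, combine Theorem 2(a) with the argument in (a).

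Otherwise $s\to\infty$ and (7) applies. Condition on a $\Xi\in\mathcal G$ for which the entry and column estimates of Lemma 4(b,d) hold at $x=d$, and resign. Then
$$\sqrt n\,w_i=1+F_{ii}+\sigma_i\sum_jF^\circ_{ij}\sigma_j .$$
All entries of $F$ are $o(1)$, and each sum has variance $\beta/(1-\beta)+o(1)$.

Given $\sigma_i,\sigma_k$, the covariance of coordinates $i$ and $k$ is $\pm((F^\circ)^2)_{ik}$. This is $o(1)$ for all but $o(n^2)$ pairs, because $\|(F^\circ)^2\|_F^2=O(n)$. For the remaining pairs, the bivariate Lindeberg theorem gives two independent $N(1,\beta/(1-\beta))$ limits. By Chebyshev's inequality, the empirical distribution of $\sqrt n\,w$ converges in probability to that normal law.

An error of norm $o_P(1)$ in $w$ does not change this limit. The limit has no atom at zero, and it gives mass $\Phi(\sqrt{1/\beta-1})>\frac12$ to $(0,\infty)$. ∎

### B.5 Proofs of Lemmas 1 and 2

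**Lemma 1.** Let $Q=I-P$. We have $\hat\lambda\ge\lambda_1(M)+u_0^\top Zu_0\ge\lambda_1(M)-\|PZu_0\|$. Hence $\hat\lambda-M\succeq3h/4$ on the range of $Q$. The first two bounds in (a) now follow from
$$(\hat\lambda-M)Qv=QZv,\qquad (\hat\lambda-M)Pv=PZPv+PZQv .$$
If $\hat\lambda>\lambda_1(M)$, the third bound follows from the second and $\|Pv\|\ge\frac12$. Otherwise it follows from the lower bound on $\hat\lambda$.

For (b), put $P'=P-u_0u_0^\top$. Then
$$(\hat\lambda-M-P'ZP')P'v=\langle u_0,v\rangle P'Zu_0+P'ZQv .$$
On the range of $P'$, the operator on the left is at least $g-\|PZu_0\|-\|PZP\|$. The right side has norm at most $\|PZu_0\|+\zeta$. Conclude with $\sin\theta(v,u_0)\le\|Qv\|+\|P'v\|$. ∎

**Lemma 2.** Put $p_i=Pe_i$, so that $\|p_i\|^2=P_{ii}$ and $\sum_ip_ip_i^\top=P$. Then $V_e=p_ip_j^\top+p_jp_i^\top$, and (5) gives
$$\sum_eV_e^2\preceq2\sum_ip_ip_i^\top\sum_{j\sim i}P_{jj}.$$
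This proves (a).

For (b), the inequality $P\preceq E^2/(a\lambda)^2$ gives the diagonal bound. In the regular case, a unit vector $x$ in the range of $P$ can be written as $x=Ey$ with $\|y\|\le1/(ad)$. By Cauchy–Schwarz, $x_k^2\le d\sum_{i\sim k}y_i^2$. Hence $\sum_kf_kx_k^2\le d\sum_iy_i^2\sum_{k\sim i}f_k$, which gives the claim. ∎

### B.6 Proof of Lemma 3

Write $\Pi=\Pi_a$, $r=\mathrm{col}(K)\le1$ and $p_k=\Pi e_k$. By Lemma 2, $\|p_k\|^2\le1/(a^2d)$, so $\Pi$ has rank $O(n/d)$. Regard $M=\Pi DKD\Pi$ as an operator on the range of $\Pi$.

**Step 1: A differential inequality.** Put
$$h_k=\Pi DKe_k,\qquad V_k=p_kh_k^\top+h_kp_k^\top,\qquad W=\tfrac12\sum_kV_k^2 .$$
Because $K$ has zero diagonal, $M=M_k+\sigma_kV_k$, where $M_k$ and $V_k$ do not depend on $\sigma_k$. Also $\sum_k\sigma_kV_k=2M$.

Symmetric matrices $B,B'$ satisfy
$$\mathrm{tr}\,(B-B')(e^B-e^{B'})\le\tfrac12\mathrm{tr}\,(B-B')^2(e^B+e^{B'}).$$
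This follows from the scalar case by expanding in the two eigenbases. For $m(\tau)=\mathbb E\,\mathrm{tr}\,e^{\tau M}$ and $\tau\ge0$, we obtain
$$m'(\tau)=\tfrac14\sum_k\mathbb E\,\mathrm{tr}\,V_k\big(e^{\tau(M_k+V_k)}-e^{\tau(M_k-V_k)}\big)\le\tau\,\mathbb E\,\mathrm{tr}\,We^{\tau M}.$$
By (5),
$$W\preceq\Pi\,\mathrm{Diag}(\|h_k\|^2)\,\Pi+\frac1{a^2d}\Pi DK^2D\Pi. \tag{9}$$
In particular, $\|W\|=O(1)$ always, and $\|M\|\le1$.

Suppose that $\mathbb P(\|W\|>\nu)\le e^{-c'd}$, where $c'>0$ is fixed and $\nu\asymp1/d$. For $0\le\tau\le c'd/2$ and large $n$,
$$m'(\tau)\le\tau\big(\nu m(\tau)+Cne^{-c'd/2}\big)\le\tau\nu\,(m(\tau)+1).$$
Thus $m(\tau)\le(m(0)+1)e^{\nu\tau^2/2}$. The same argument applies to $-M$. Markov's inequality with $\tau=t/\nu$ gives
$$\mathbb P(\|M\|\ge t)\le O(n/d)\,e^{-t^2/(2\nu)}\qquad\text{for }0\le t\le c'\nu d/2. \tag{10}$$

**Step 2: Bounding $W$.** Fix $\eta'\in(0,1)$. Apply (4) with $B_1=\Pi$, $B_2=KI_i$ and $t=\eta'\sqrt d$. Outside an event of probability $e^{-\Omega(d)}$, every $i$ satisfies
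$$\sum_{k\sim i}\|h_k\|^2\le(r+\eta')^2/a^2 .$$
By Lemma 2(b), the first term of (9) then has norm at most $(r+\eta')^2/(a^4d)$.

The second term always has norm at most $1/(a^2d)$, so (10) holds with $\nu=5/(a^4d)$. Consequently, $\mathbb P(\|M\|>t)\le e^{-\Omega(d)}$ for each fixed $t>0$, uniformly in $K$.

Apply this conclusion to $(K^2)^\circ$, which has norm at most one because it is a difference of positive semidefinite contractions. The diagonal of $K^2$ is at most $r^2$. Hence $\|\Pi DK^2D\Pi\|\le(r+\eta')^2$ outside an event of probability $e^{-\Omega(d)}$.

Therefore (10) also holds with $\nu=2(r+\eta')^2/(a^4d)$. Take
$$t=2a^{-2}(r+2\eta')\sqrt{\ell/d}=o(1).$$
Then $t^2/(2\nu)\ge(1+\eta')\ell$, so the right side of (10) tends to zero. Choosing $\eta'=\eta/2$ proves (a).

**Step 3: Part (b).** By Fact 4, it suffices to show that $\|\Pi DKD'S^{1/2}\|^2=o_P(\sqrt{\ell/d})$, where $D'$ is an independent copy of $D$. This squared norm equals $\|\Pi DBD\Pi\|$, where $B=KD'SD'K$ and $0\preceq B\preceq I$.

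By (4), whp
$$\max_k\|ED'Ke_k\|^2=O(d\log n),\qquad \max_i\|ED'KI_i\|_F^2\le4d^2 .$$
For every $t>0$ we have $S\preceq tI+E^2/(td^2)$. Taking $t=\sqrt{\log n/d}$ and $t=d^{-1/2}$, respectively, gives
$$\max_kB_{kk}=o(1),\qquad \max_i\frac1d\sum_{k\sim i}B_{kk}\le\frac5{\sqrt d}.$$

By Lemma 2(b), the diagonal of $B$ contributes $O(d^{-1/2})=o(\sqrt{\ell/d})$. For the rest, $\|B^\circ\|\le1$ and $\mathrm{col}(B^\circ)^2\le\max_k(B^2)_{kk}\le\max_kB_{kk}=o(1)$. Conditionally on $D'$, part (a) shows that $B^\circ$ contributes $o_P(\sqrt{\ell/d})$. ∎

### B.7 Proof of Lemma 4

**Step 1: Concentration.** View $R$ as a function of real edge weights $\xi$ in the convex set $\mathcal G$. The resolvent identity gives
$$\|R(\xi)-R(\xi')\|_F\le C(s/d)\|\xi-\xi'\| .$$
Matrix inversion is operator convex. Hence, for a unit vector $y$, the function $y^\top Ry$ is convex and $O(s/d)$-Lipschitz. Likewise, $\frac1d\sum_{k\sim i}(R_{kk}-1)_+$ is convex and $O(s/d^{3/2})$-Lipschitz.

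Infimal convolution extends these functions to all $\xi$, preserving convexity and the Lipschitz constants. Fact 3 applies to the extensions. They are polynomially bounded on the cube, so $\mathcal G^c$ contributes only $e^{-\Omega(d)}$ to their first two moments. Below, expectations involving $R$ are restricted to $\mathcal G$.

**Step 2: The mean.** Let $m_i=\mathbb ER_{ii}$. On $\mathcal G$, the series $R=x\sum_{j\ge0}X^j/z(x)^{j+1}$ converges at a uniform geometric rate.

The moment $\mathbb E(\Xi^j)_{ii}$ counts closed walks from $i$ that use every edge an even number of times. It vanishes for odd $j$. For fixed $j=2t$, walks that cover a tree with $t$ edges number $(1+o(1))\mathrm{Cat}_t\,d^t$, where $\mathrm{Cat}_t$ is the Catalan number. All other such walks number $O(d^{t-1})$. Since
$$x\sum_t\mathrm{Cat}_t\,(s^2d)^t/z(x)^{2t+1}=1,$$
we get $m_i=1+o(1)$ uniformly in $i$.

We sharpen this by the usual integration by parts [14]. Start from
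$$(1+\beta_x)R_{ii}=1+\frac sx\sum_{j\sim i}\xi_{ij}R_{ij}.$$
The derivative of $R_{ij}$ in $\xi_{ij}$ is $(s/x)(R_{ii}R_{jj}+R_{ij}^2)$, and its second derivative is $O(s^2/d^2)$.

Consider the event that $\Xi$ with edge $ij$ deleted has norm at most $(2+c_0)\sqrt d-1$. It is independent of $\xi_{ij}$ and has probability $1-e^{-\Omega(d)}$. On it, the whole segment $\xi_{ij}\in[-1,1]$ lies in $\mathcal G$. Taylor's formula gives
$$\mathbb E\,\xi_{ij}R_{ij}=\frac sx\,\mathbb E(R_{ii}R_{jj}+R_{ij}^2)+O(s^2/d^2).$$
We have $\sum_jR_{ij}^2=O(1)$, and $\mathbb ER_{ii}R_{jj}=m_im_j+O(s^2/d^2)$ by Step 1. Using $s^2\le d$, we obtain
$$m_i-1=\beta_xm_i\cdot\frac1d\sum_{j\sim i}(m_j-1)+O(s/d).$$
For large $n$, $\beta_xm_i\le1-c_0/2$. Hence $\max_i|m_i-1|=O(s/d)$, which together with Step 1 proves (a).

Off-diagonal entries of $F$ have mean zero by resigning. Polarization, Step 1 and a union bound give the first claim in (b). The second follows from (a), Step 1 and $d\gg\log n$.

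**Step 3: Part (c).** By (a), the diagonal of $F$ contributes a vector with second moment $O(s^2)$. For the off-diagonal part, resigning gives
$$\mathbb E_D\|EDF^\circ Du\|^2=\frac1n\sum_{i<j}F_{ij}^2\|E(e_i+e_j)\|^2\le2d\|F\|^2=O(s^2).$$

**Step 4: Part (d).** We may assume that $\beta$ converges. If $\beta\to0$, then (2) gives $\|F-X/x\|=O(\beta)$. Since $\|Xe_i\|^2/x^2=\beta_x$, the first claim follows.

Otherwise, consider $\varphi_i(z)=((z-X)^{-1})_{ii}$, which is convex for $z>\|X\|$. Fix a small $t>0$. By (b), whp $\varphi_i(z(x'))=(1+o(1))/x'$ for all $i$ and $x'\in\{x,(1\pm t)x\}$. Bound the derivative between the two difference quotients, and let $t\downarrow0$. Uniformly in $i$,
$$(R^2)_{ii}=-x^2\varphi_i'(z(x))=\frac1{1-\beta}+o_P(1).$$
The first claim now follows from $\|Fe_i\|^2=(R^2)_{ii}-2R_{ii}+1$.

In both cases, $n^{-1}\mathrm{tr}\,R^2=(1-\beta)^{-1}+o_P(1)$. After resigning, the off-diagonal part of $u^\top R^2u$ has second moment at most $2\|R^2\|_F^2/n^2=O(1/n)$. This proves the second claim. ∎

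### B.8 Proof of Lemma 5

Let $E_+$ be the positive part of $E'$, and put $T=E_+(x-E_+)^{-1}$. On $\mathcal G$ we have $z(x)-X=xR^{-1}\succ0$, so
$$xR^{-1}\succ E_+\iff E_+^{1/2}(I+F)E_+^{1/2}\prec xI\iff\lambda_1(T^{1/2}FT^{1/2})<1 .$$
Since $E'\preceq E_+$, it suffices to prove the last inequality.

Choose $a<1$ with $a^{-2}<1+\varepsilon$, and put $\Pi=\Pi_a$. The matrices $T,\Pi,S$ commute. For large $n$,
$$\|T\|\le\frac1{(1+\varepsilon)\psi},\qquad T(I-\Pi)\preceq\frac2{1-a}S .$$
Splitting $T^{1/2}$ along $\Pi$ gives
$$\lambda_1(T^{1/2}FT^{1/2})\le\frac{\lambda_1(\Pi F\Pi)_+}{(1+\varepsilon)\psi}+\frac{C\|\Pi FS^{1/2}\|}{\sqrt\psi}+C\|S^{1/2}FS^{1/2}\|. \tag{11}$$

The diagonal of $F$ contributes $o_P(1)$ to each term. For the first term, use Lemmas 2(b) and 4(b) together with $s/d=o(\psi)$. For the other two, use $\max_i|F_{ii}|=O(\psi)$.

For $F^\circ$, resign and apply Lemma 3 to $K=F^\circ/(C\sqrt\beta)$. Lemma 4(d) bounds $\mathrm{col}(K)$, and $\eta$ is arbitrary. Therefore
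$$\|\Pi F^\circ\Pi\|\le(a^{-2}+o_P(1))\,2\sqrt{\frac{\beta\ell}{(1-\beta)d}}=(a^{-2}+o_P(1))\psi,$$
$$\|\Pi F^\circ S^{1/2}\|^2=o_P\big(\beta\sqrt{\ell/d}\big)=o_P(\psi).$$
For each fixed $t\in(0,1)$, we also have
$$\|S^{1/2}F^\circ S^{1/2}\|\le\|\Pi_tF^\circ\Pi_t\|+3\sqrt t\,\|F^\circ\|=o_P(1)+O(\sqrt t).$$
Letting $t\downarrow0$ shows that the last term of (11) is $o_P(1)$. The right side of (11) is thus at most $a^{-2}/(1+\varepsilon)+o_P(1)$, which is below one whp. ∎

### B.9 Proof of Lemma 6

Given $\Xi$, the entries of $Z$ are bounded by $2/\mu$ and have variance at most $4/\mu$. By Fact 2, whp
$$\|Z\|^2=O(sd+s^2\log n)=o(d\Delta_*).$$

By (3), $\lambda_1(H)\ge z(d)-O_P(s)$. Hence whp every eigenvalue selected by $P$ exceeds $\|X\|+c_0d/3$. Let $L$ be the inverse of $H$ on the range of $P$, extended by zero. Then $\|L\|=O(1/d)$ and $\|L\|\|X\|\le q$ for a constant $q<1$. Iterating $P=LE+LX$, and using $L=LP$, gives
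$$P=\sum_{j\ge0}L^{j+1}EX^j .$$

After resigning, $\|EX^jI_i\|_F$ becomes $\|EDX^jI_i\|_F$. Apply (4) with $t=(j+1)\sqrt d$, and sum the failure probabilities over $i$ and $j$. Whp,
$$\|EX^jI_i\|_F\le(j+2)\,d\,\|X\|^j\qquad\text{for all }i,j .$$
Consequently, uniformly in $i$,
$$\Big(\sum_{k\sim i}P_{kk}\Big)^{1/2}=\|PI_i\|_F\le d\|L\|\sum_j(j+2)q^j=O(1).$$

Condition on such a $\Xi$, which determines $P$. Lemma 2(a) gives $\|\sum V_e^2\|=O(1)$. By Fact 5, the entries of $Z$ have proxy $o(\mu^{-2})=o(s^2)$. Fact 1 now yields $\|PZP\|=o_P(s\sqrt{\log n})=o_P(\Delta_*)$. ∎

### B.10 Proof of Lemma 7

Let $q=\sigma^\top K\sigma$, $y=K\sigma$ and $\Lambda(\tau)=\log\mathbb Ee^{\tau q}$. Consider $0<\tau=O(\sqrt{\ell/k})=o(1)$, and let $\mathbb E_\tau$ refer to the tilted law with density $e^{\tau q-\Lambda(\tau)}$. Since $|q|\le k$ and $\Lambda\ge0$, this density is at most $e^{o(k)}$.

Conditioning on all signs but one gives the standard Ising identity (compare [9])
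$$\Lambda'(\tau)=\mathbb E_\tau\sum_iy_i\tanh(2\tau y_i).$$
Fix $b>0$, and let $\bar y$ be $y$ with its coordinates clipped to $[-b,b]$. Then
$$(2-o(1))\,\tau\,\mathbb E_\tau\|\bar y\|^2\le\Lambda'(\tau)\le2\tau\,\mathbb E_\tau\|y\|^2 .$$

Both $\|y\|$ and $\|y-\bar y\|$ are convex $1$-Lipschitz functions of $\sigma$, the latter being the distance from $K\sigma$ to a cube. Moreover,
$$\mathbb E\|y\|^2=\|K\|_F^2,\qquad \mathbb E\|y-\bar y\|^2\le b^{-2}\sum_i\mathbb Ey_i^4\le3k/b^2 .$$
By Fact 3, both $\|y\|$ and $\|\bar y\|$ are within $4\sqrt k/b$ of $\|K\|_F$ outside an event of probability $e^{-\Omega(k)}$. That event also has probability $e^{-\Omega(k)}$ under the tilted law, and $\|y\|^2\le k$ always.

Let $k\to\infty$ and then $b\to\infty$. We obtain $\Lambda'(\tau)=(2+o(1))\tau\|K\|_F^2$ uniformly in our range of $\tau$, and hence $\Lambda(\tau)=(1+o(1))\tau^2\|K\|_F^2$. Replacing $K$ by $-K$ covers negative $\tau$. Fact 6, applied to $Y=q/(\sqrt2\|K\|_F)$, completes the proof. ∎
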